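# THE LAW OF THE ITERATED LOGARITHM FOR THE KAPLAN–MEIER INTEGRAL PROCESS: NECESSARY AND SUFFICIENT CONDITIONS

Claude

*Autonomous unpublished manuscript*

Let $\widehat F_n$ be the Kaplan–Meier estimator under independent right censoring, with arbitrary lifetime and censoring distributions. Let $\mathcal F$ be a countable class of integrable functions with a finite envelope. We determine $\limsup (n/\log\log n)^{1/2}\sup_{f\in\mathcal F}|\int f\,d(\widehat F_n-\widetilde F)|$ up to a universal factor, and we give necessary and sufficient conditions for Strassen's functional law. The moment condition of Ledoux and Talagrand for complete data is replaced by an explicit exponential series. In an example, the process obeys Strassen's law although its usual approximation by independent summands is almost surely unbounded on the same scale.

## 1. INTRODUCTION

This paper determines when the Kaplan–Meier integral process, indexed by a class of functions and taken over the whole support of the data, obeys the law of the iterated logarithm. For a single integral, the strong law is due to Stute and Wang [19]. The central limit theorem is due to Stute [18] and, under a weaker condition, to Akritas [1]. Bae and Kim [2] took up the function indexed process and announced a law of Strassen type. Their plan is to approximate the process by a sum of independent and identically distributed terms, bound the remainder uniformly, and apply a theorem for complete data.

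We obtain necessary and sufficient conditions for every countable class of integrable functions with a finite envelope. It turns out that the hypotheses of [2] must be strengthened (Remark 1), and that their approximating sum can fail to describe the almost sure behaviour of the process (Remark 2).

We first recall the case of complete data. Write
$$\mathrm{LL}x=\log\log(x\vee e^e),\qquad a(x)=(x\,\mathrm{LL}x)^{1/2}.$$
Let $B(\mathcal F)$ be the space of bounded functions on $\mathcal F$, with the sup norm $\|\cdot\|$.

DEFINITION 1: A sequence $S_n$ of processes indexed by $\mathcal F$ obeys the *bounded law of the iterated logarithm* if $\limsup\|S_n\|/a(n)<\infty$ almost surely.

In 1988, Ledoux and Talagrand [13] characterised this law for sums of independent copies of a centred random vector $\xi$. It holds if and only if the weak variances are bounded, $S_n/a(n)$ is bounded in probability, and
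$$(1.1)\qquad E\big[\|\xi\|^2/\mathrm{LL}\|\xi\|\big]<\infty .$$
See [6] for two sided bounds on the limit superior.

Under censoring, most earlier work concerns the distribution function. Földes and Rejtő [7] treated censoring that leaves a positive probability of follow-up to the end of the support. Gu and Lai [11] proved functional laws on the whole interval for a modified estimator. Giné and Guillou [9] worked up to a large order statistic, and Chen and Lo [3] studied uniform rates on the whole line. Uniform representations of product-limit integrals over Vapnik–Chervonenkis classes appear in [16]. We know of no earlier characterisation for general integrands, even for a single function.

Section 2 introduces the model and states the main results, and Section 3 proves them. For sufficiency we stop the martingale representation of Gill [8] and Akritas [1] at a level read off from the exponential series. For necessity we compare the effects of one additional censored and one additional uncensored observation. Section 4 gives Strassen's law, a strong invariance principle and examples.

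## 2. THE MAIN RESULTS

Let $X$ and $Y$ be independent, with arbitrary distribution functions $F$ and $G$. We observe independent copies $(Z_i,\delta_i)$ of $Z=\min(X,Y)$ and $\delta=1\{X\le Y\}$. Let $H$ be the distribution function of $Z$ and put $\overline G(x)=P(Y\ge x)$. The Kaplan–Meier estimator $\widehat F_n$, which has mass only at uncensored observations, estimates the restriction $\widetilde F$ of $F$ to $\{\overline G>0\}$.

Throughout, $\mathcal F$ is a countable class of $\widetilde F$-integrable functions whose envelope $\Phi=\sup_{f\in\mathcal F}|f|$ is finite. Define
$$\Theta_n(f)=n\int f\,d\widehat F_n,\qquad S_n(f)=n\int f\,d(\widehat F_n-\widetilde F),\qquad \Lambda=\limsup_{n\to\infty}\frac{\|S_n\|}{a(n)}.$$
By the Hewitt–Savage law, $\Lambda$ is almost surely a constant in $[0,\infty]$.

Put $m_f(x)=(1-F(x))^{-1}\int_{(x,\infty)}f\,d\widetilde F$, with $0/0=0$. The summand of Stute's representation, in the martingale form used in [1], is
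$$(2.1)\qquad \xi(f)=\delta\,\frac{f(Z)-m_f(Z)}{\overline G(Z)}-\int_{(-\infty,Z]}\frac{f(x)-m_f(x)}{\overline G(x)}\,\frac{dF(x)}{1-F(x-)}.$$
Let $\xi_i$ be its value at the $i$th observation, and set
$$\sigma^2(f)=E\xi(f)^2,\qquad \sigma=\sup_{f\in\mathcal F}\sigma(f),\qquad \beta=\limsup_{n\to\infty}\frac{E\|\xi_1+\dots+\xi_n\|}{a(n)}.$$

These quantities are familiar from complete data. To define the third, let $z_n=\inf\{z:H(z)\ge1-1/n\}$ and
$$\gamma_n=\min\Big\{\overline G(z_n),\ \frac1{n(1-F(z_n))}\Big\},\qquad \Phi_n=\frac{\delta\,\Phi(Z)}{\max\{\overline G(Z),\gamma_n\}}.$$
For continuous $H$ we simply have $\gamma_n=\overline G(z_n)$. Thus $\Phi_n$ is the envelope with its censoring weight frozen at the point beyond which one observation is expected. Consider the series
$$(2.2)\qquad \sum_{n\ge2}E\exp\Big(-\frac{\lambda\,n\,\mathrm{LL}n}{\Phi_n^2}\Big),$$
where the exponential is zero when $\Phi_n=0$. Let $\lambda_0\in[0,\infty]$ be the infimum of those $\lambda>0$ for which it converges.

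The letters $C$ and $c$ denote positive universal constants, which may change from line to line.

THEOREM 2.1. *For all $F$, $G$ and $\mathcal F$ as above,*
$$c\,\big(\sigma+\beta+\lambda_0^{1/2}\big)\le\Lambda\le C\,\big(\sigma+\beta+\lambda_0^{1/2}\big).$$
*In particular, the Kaplan–Meier integral process obeys the bounded law of the iterated logarithm if and only if $\sigma<\infty$, $\beta<\infty$ and (2.2) converges for some $\lambda$.*

THEOREM 2.2. *Almost surely, $\lambda_0^{1/2}\le C\limsup\|\Theta_n-\Theta_{n-1}\|/a(n)$.*

THEOREM 2.3. *If $\lambda_0=0$, then for each $f\in\mathcal F$ with $\sigma(f)<\infty$,*
$$S_n(f)=\sum_{i\le n}\xi_i(f)+o(a(n))\quad\text{almost surely.}$$

To compare (2.2) with (1.1), note that $\sum_n\exp(-\lambda n\mathrm{LL}n/x^2)$ is of order $x^2/\mathrm{LL}x$ as $x\to\infty$. Hence, with $\Phi_\infty=\delta\Phi(Z)/\overline G(Z)$,
$$(2.3)\qquad E\big[\Phi_\infty^2/\mathrm{LL}\Phi_\infty\big]<\infty\quad\text{implies}\quad\lambda_0=0.$$
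Without censoring, $\lambda_0=\infty$ whenever this moment is infinite. Under censoring the moment condition is not necessary, and $\lambda_0$ can be positive and finite (Remarks 2 and 3). The exponential in (2.2) reflects the chance that many of the largest observations are censored and pass all their mass to a single point.

## 3. PROOF OF THE RESULTS

We begin with a change of time. Order the pairs $(Z,\delta)$ by $Z$, with uncensored pairs first in case of a tie. Let $e^{-T_i}$ be the probability of a pair strictly later than $(Z_i,\delta_i)$, plus an independent uniform fraction of the probability of that pair itself. The $T_i$ are independent standard exponential variables, and $Z_i=z(T_i)$ for a nondecreasing function $z$.

Write the law of $O_i=(T_i,\delta_i)$ as $dP=e^{-t}d\mu$ on $[0,\infty)\times\{0,1\}$. The first marginal of $\mu$ is Lebesgue measure. We identify sets of times with subsets of this space. Put
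$$\chi(s,t)=\mu\big((s,t]\times\{0\}\big),\qquad\Gamma(t)=e^{-\chi(0,t)},$$
with $\chi(s,t)=0$ for $t\le s$. The censoring hazard is $dG/\overline G$, and an atom of hazard $p$ is spread over a time interval of length $-\log(1-p)$. Therefore $\Gamma(T)=\overline G(Z)$ almost surely on $\{\delta=1\}$, and $\Gamma(\log n)=\gamma_n$.

Define the following families of functions, indexed by $f$:
$$g(t,\delta)=\frac{\delta f(z(t))}{\Gamma(t)},\qquad \bar g(t)=e^t\int_{(t,\infty)}g\,dP,\qquad\kappa=\delta\,(g-\bar g).$$
Let $R_n(t)=\#\{i\le n:T_i\ge t\}$, and define the martingale measure $M_n$ by
$$\int\phi\,dM_n=\sum_{i\le n}\phi(O_i)-\int\phi\,R_n\,d\mu .$$
Then $\int g\,dP=\int f\,d\widetilde F$ and $\int\kappa\,dM_n=\sum_{i\le n}\xi_i$. Away from atoms the latter is just (2.1). An uncensored atom of hazard $p$, spread over $(t_0,t_1]$, contributes $1\{T>t_0\}(1\{T\le t_1\}-p)(g-\bar g(t_1))$, again as in (2.1). If $\int|\kappa(f)|\,dP<\infty$, then $E\xi(f)=0$ and $\sigma^2(f)=\int\kappa(f)^2dP$.

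Breaking ties in this way does not alter $\widehat F_n$, so
$$\Theta_n=\sum_{i\le n}W_n(T_i)g(O_i),\qquad W_n(t)=\Gamma(t)\prod_{j\le n:\ T_j<t,\ \delta_j=0}\frac{R_n(T_j)}{R_n(T_j)-1}.$$
We use three elementary properties of these weights. Suppose $R_n(t)\ge1$. If $O_{n+1}$ is uncensored or $T_{n+1}\ge t$, a telescoping product gives
$$(3.1)\qquad \frac{R_n(t)}{R_n(t)+1}\,W_n(t)\le W_{n+1}(t)\le W_n(t).$$
For $u\le t$,
$$(3.2)\qquad W_n(u)\le W_n(t)\,\Gamma(u)/\Gamma(t)\le W_n(u)R_n(u).$$
Since the Kaplan–Meier mass beyond $u$ is at most the estimated survival probability,
$$(3.3)\qquad\sum_{T_i\ge u}\delta_iW_n(T_i)\,\Gamma(u)/\Gamma(T_i)\le W_n(u)R_n(u).$$

For fixed $u$, the stopped martingale representation reads, almost surely on $\{R_n(u)\ge1\}$,
$$(3.4)\qquad S_n=\int_{[0,u]}W_n\kappa\,dM_n+\sum_{T_i>u}W_n(T_i)g(O_i)-W_n(u)R_n(u)\bar g(u).$$
To check it, consider $\sum_{T_i\le t}W_n(T_i)g(O_i)+W_n(t+)R_n(t+)\bar g(t)$. This process starts at $n\int g\,dP$, jumps by $W_n\kappa$ at each observation, and has drift $-W_n\kappa R_n\,d\mu$.

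Finally, for integers $k\ge1$ put
$$\alpha_k=a(e^k),\qquad\Psi_k=\|g\|e^{-\chi(k,t)},\qquad\rho_k=e^kE\exp(-\lambda\alpha_k^2/\Psi_k^2).$$
Then
$$(3.5)\qquad \Psi_k=e^{\chi(k-1,\,k\wedge t)}\,\Psi_{k-1}\le e\,\Psi_{k-1},$$
and $\Psi_k\le\Phi_n\le\Psi_{k+1}$ for $e^k\le n\le e^{k+1}$. So if either (2.2) or $\sum\rho_k$ converges for $\lambda$, the other converges for $C\lambda$. We work with $\sum\rho_k$.

LEMMA 1. *Let $\phi$ be a countable family of functions with $\sup\|\phi\|+\int\|\phi\|\,d\mu\le b$, each having second moment at most $v$ under $P$. For $x\ge1$, with probability at least $1-e^{-x}$,*
$$\max_{n\le N}\sup_t\Big\|\int_{[0,t]}\phi\,dM_n\Big\|\le C\Big(E\Big\|\int\phi\,dM_N\Big\|+(Nvx)^{1/2}+bx\Big).$$
*For a single function the first term on the right may be omitted.*

PROOF OF LEMMA 1: The variable $\int\phi\,dM_N$ is a sum of independent centred vectors with norm at most $b$ and coordinate variances at most $v$. For $p\ge2$, the moment form of Talagrand's inequality [10, Proposition 3.1] bounds the $L^p$ norm of its sup norm by $C(E\|\int\phi\,dM_N\|+(Nvp)^{1/2}+bp)$. Apply Doob's inequality first in $n$ and then in $t$, and use Markov's inequality with $p=x+1$. For a single function the expectation is at most $(Nv)^{1/2}$. □

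For an integer $u\ge1$ and $0\le j<u$, let $I_j=(u-j-1,u-j]$. Divide $I_j$ into $\lceil e^{0.3j}\rceil$ equal intervals, called cells.

LEMMA 2. *There is a universal constant $A_0$ with the following property. Suppose $Ne^{-u}=A\ell$, where $A\ge A_0$ and $\ell\ge1$. Then there is an event, determined by the observations up to time $u$ and of probability at least $1-Ce^{-\ell}$, on which the following hold for all $N\le n\le4N$:*

(i) *$e^tR_n(t)/n$ and $W_n(t)$ lie in $[1/2,2]$ for $t\le u$;*

(ii) *the oscillation of $W_n$ on the closure of each cell of $I_j$ is at most $\omega_j=C((j+1)/A)^{1/2}e^{-0.65j}$.*

PROOF OF LEMMA 2: Put $m_j=A\ell e^j$, $x_j=(j+1)\ell$ and $\varepsilon_j=(x_j/m_j)^{1/2}$. We have
$$e^tR_n(t+)/n-1=-n^{-1}\int_{[0,t]}e^s\,dM_n .$$
Apply Lemma 1 with $x=x_j$ to $e^s1_{[0,u-j]}/N$, and to $(1-\delta)e^s1_J/N$ for each cell $J$ of $I_j$. Here $b\le2/m_j$, while $Nv$ is at most $1/m_j$ and $|J|/m_j$ respectively. The exceptional probabilities add up to at most $Ce^{-\ell}$. Outside these events, for $t\in I_j$ and every subinterval $(r,r']$ of a cell of $I_j$,
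$$|e^tR_n(t)/n-1|\le C\varepsilon_j,\qquad\Big|n^{-1}\int_{(r,r']}(1-\delta)e^s\,dM_n\Big|\le C\varepsilon_je^{-0.15j}.$$

For large $A_0$, the first bound proves (i) for $R_n$ and gives $\log(R_n/(R_n-1))=(1+O(\varepsilon_j))e^t/n$ on $I_j$. Since $\chi(r,r')\le e^{-0.3j}$, the two bounds together give
$$n^{-1}\sum_{r<T_i\le r'}(1-\delta_i)e^{T_i}=\chi(r,r')+O(\varepsilon_je^{-0.15j}).$$
So $\log W_n$ oscillates by at most $C\varepsilon_je^{-0.15j}$ on each cell. Summed over all cells, this is at most $CA^{-1/2}$. As $W_n(0)=1$, the lemma follows. □

When $A=A_0$, we denote the event of Lemma 2 by $\Omega(N,u)$. It is defined whenever $Ne^{-u}\ge A_0$, and it fails with probability at most $C\exp(-cNe^{-u})$.

LEMMA 3. *If $\sum\rho_k<\infty$, then almost surely, for all large $n$,*
$$\max_{i\le n}W_n(T_i)\|g(O_i)\|\le C\lambda^{1/2}a(n).$$

PROOF OF LEMMA 3: Let $N$ be a large power of $2$ and fix $i\le2N$. For integers $u\ge1$ with $m_u=Ne^{-u}\ge A_0$, form the events $\Omega(N,u)$ from the sequence with $O_i$ deleted. On $\Omega(N,u)$, (3.1) and (3.2) give
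$$W_n(T_i)\|g(O_i)\|\le Cm_u\Psi_u(O_i)\qquad(N<n\le2N,\ n\ge i).$$
Let $u^*$ be the largest $u$ for which $\Omega(N,u)$ occurs. It is independent of $O_i$, and it exists except with probability $Ce^{-cN}$. If $u^*=u$, then either $\Omega(N,u+1)$ fails or $m_u<eA_0$. Hence $P(u^*=u)\le Ce^{-cm_u}$.

Since $a(N)\ge m_u^{1/2}\alpha_u$, Markov's inequality gives
$$P\big(Cm_u\Psi_u>K\lambda^{1/2}a(N)\big)\le\exp(C^2m_u/K^2)\,e^{-u}\rho_u .$$
Take for $K$ a large universal constant, and sum over $i$ and $u$. The probability that some summand exceeds $K\lambda^{1/2}a(N)$, for some $N<n\le2N$, is at most
$$CNe^{-cN}+C\sum_um_ue^{-cm_u/2}\rho_u .$$
This is summable over the powers of $2$. □

We now choose the stopping level. Suppose $\sum\rho_k<\infty$, and define $\ell_k$ by
$$e^{-\ell_k}=\sum_{i\ge1}e^{-|i-k|}(\rho_i+i^{-2}).$$
Then
$$\sum e^{-\ell_k}<\infty,\qquad\rho_k\le e^{-\ell_k},\qquad\ell_k\le2\log k,\qquad|\ell_{k+1}-\ell_k|\le1 .$$
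In particular $\ell_k\to\infty$. Fix $A\ge A_0$, and for large $k$ put
$$N_k=A\ell_ke^k,\qquad b_k=(2\lambda/\ell_k)^{1/2}\alpha_k,\qquad s_k=\ell_kb_k,$$
$$B_k=\{\Psi_k>b_k\},\qquad E_k=B_k\cup(k,\infty),\qquad\kappa_k=\kappa1_{E_k^c}.$$
We have $N_{k+1}/N_k\to e$, $b_{k+1}/b_k\to e^{1/2}$ and $s_k\le C\lambda^{1/2}a(N_k)$. By Markov's inequality,
$$(3.6)\qquad P(B_k)\le e^{-k-\ell_k/2}.$$

It follows that $P(\|g\|>b_i)\le2e^{-i}$ for large $i$. Summing over the levels $b_i,b_{i+1},\dots$, we get $\int_E\|g\|\,dP\le Ce^{-i}b_i$ whenever $P(E)\le3e^{-i}$. Thus, on $(i-1,i]$, both $\sup\|\bar g\|$ and $\int\|\kappa\|\,d\mu$ are at most $Cb_i$. For the finitely many small $i$ they are finite, and $b_ke^{-0.4k}\to\infty$. So for large $k$, with the intervals $I_j$ formed from $u=k$,
$$(3.7)\qquad\sup_{I_j}\|\bar g\|+\int_{I_j}\|\kappa\|\,d\mu\le Cb_ke^{-0.4j},$$
$$(3.8)\qquad\sup\|\kappa_k\|+\int\|\kappa_k\|\,d\mu\le Cb_k,\qquad\int_{E_k}\|\kappa\|\,dP\le Ce^{-k}b_k .$$
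In particular $\|\kappa\|$ is $P$-integrable, so every $\xi(f)$ is centred. Also
$$(3.9)\qquad E\Big\|\sum_{i\le n}\xi_i-\int\kappa_k\,dM_n\Big\|\le2n\int_{E_k}\|\kappa\|\,dP\le CAs_k\qquad(n\le N_{k+1}).$$

Put $d_k=E\|\int\kappa_k\,dM_{\lfloor N_{k+1}\rfloor}\|$, which is finite. Let $C_A$ denote constants depending only on $A$.

PROPOSITION 1. *Suppose $\sum\rho_k<\infty$. Almost surely, for all large $k$ and $N_k\le n\le N_{k+1}$,*
$$\Big\|S_n-\int\kappa_k\,dM_n\Big\|\le CA^{-1/2}d_k+C_A\lambda^{1/2}a(n).$$

PROOF OF PROPOSITION 1: By the Borel–Cantelli lemma we may discard events of probability $C_Ae^{-\ell_k}$. We may therefore assume the conclusions of Lemma 2 with $u=k$, $\ell=\ell_k$ and $N=N_k$. By (3.6) we may also assume that at most two of the first $N_{k+1}$ observations lie in $B_k$.

Use (3.4) with $u=k$. Its last term is at most $CAs_k$ in norm, by (3.7). The observations beyond $k$ and outside $B_k$ contribute at most $W_n(k)R_n(k)b_k\le CAs_k$, by (3.3). The observations in $B_k$ contribute at most $C\lambda^{1/2}a(n)+Cb_k$, by Lemma 3 and (3.7). The compensator over $B_k\cap[0,k]$ contributes at most $CAs_k$, by (3.8). It remains to estimate $\int(W_n-1)\kappa_k\,dM_n$.

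By (3.7) and (3.8),
$$N_k\int_{I_j}\|\kappa_k\|^2dP\le CA\ell_kb_k^2e^{0.6j}.$$
The martingale property in $t$ gives $E\|\int_{I_j}\kappa_k\,dM_{\lfloor N_{k+1}\rfloor}\|\le2d_k$. Apply Lemma 1 with $x=(j+1)\ell_k$ to $\kappa_k1_{I_j}$ and to the single function $\|\kappa_k\|1_{I_j}$. Outside an event of probability $Ce^{-\ell_k}$ we obtain, for all $j$ and all $n$ in question,
$$(3.10)\qquad\sup_t\Big\|\int_{I_j\cap[0,t]}\kappa_k\,dM_n\Big\|\le Cd_k+C_A(j+1)e^{0.3j}s_k,$$
$$(3.11)\qquad\sum_{T_i\in I_j}\|\kappa_k(O_i)\|+\int_{I_j}\|\kappa_k\|R_n\,d\mu\le C_Ae^{0.6j}s_k .$$

As in Young's treatment of Stieltjes integrals, we approximate the integrand by a step function. Let $\widetilde W$ equal, on each cell, the value of $W_n$ at its left endpoint. By Lemma 2, both the supremum of $|\widetilde W-1|$ and the variation of $\widetilde W$ on $I_j$ are at most $C((j+1)/A)^{1/2}e^{-0.35j}$. Summation by parts on each $I_j$, together with (3.10), gives
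$$\Big\|\int(\widetilde W-1)\kappa_k\,dM_n\Big\|\le CA^{-1/2}d_k+C_As_k .$$
By (3.11),
$$\Big\|\int(W_n-\widetilde W)\kappa_k\,dM_n\Big\|\le C_As_k\sum_j\omega_je^{0.6j}\le C_As_k .$$
This completes the proof. □

We turn to the necessity of the series, for which we need two facts. The first is Lévy's extension of the Borel–Cantelli lemma: a series of adapted, uniformly bounded, nonnegative terms converges almost surely on the same event as the series of their conditional means. The second is that
$$(3.12)\qquad\text{if }w_k\ge0,\ P(H_k)\ge\tfrac12\text{ and }\sum w_k1_{H_k}<\infty\text{ a.s., then }\sum w_k<\infty .$$
To see this, integrate the series over an event of probability at least $3/4$ on which it is bounded.

PROOF OF THEOREM 2.2: The limit superior is almost surely constant. Assume it is finite, and let $\varepsilon$ be any larger number. Put
$$q_n=P\big(\|\Theta_n-\Theta_{n-1}\|>\varepsilon a(n)\mid O_1,\dots,O_{n-1}\big).$$
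By Lévy's lemma, $\sum q_n<\infty$ almost surely. We shall show that $\sum\rho_k<\infty$ for $\lambda=C\varepsilon^2$. Let
$$V_k=\{\chi(k-1,k\wedge t)\ge1/4\},\qquad V_{k,m}=V_k\cap\{\Psi_k>C_1\varepsilon\alpha_km^{-1/2}\}.$$
Since $V_k\subset(k-1,\infty)$, we have $P(V_k)\le e^{1-k}$.

CLAIM 1. There are universal constants $C_1$ and $m_0$ such that, for any integers $m_k\in[m_0,k]$,
$$\sum_{k\ge m_0}e^{-3m_k}e^kP(V_{k,m_k})<\infty .$$

Fix $k$ with $V_k$ nonempty, and write $m=m_k$. Let $\tau_k$ be the first time at which $\chi(k-1,\tau_k)=1/4$, and let $\Delta_k=(k-1,\tau_k]\times\{0\}$. Then $P(\Delta_k)\ge e^{-k}/4$, and $\Delta_k$ precedes $V_k$ in time.

Let $\nu_1<\nu_2<\cdots$ be the indices of the observations beyond $k-1$. With $N=me^{k-1}/2$, put
$$H_k=\Omega(N,k-1)\cap\{N\le\nu_m,\ \nu_{m+1}\le4N,\ \nu_{m+1}-\nu_m\ge e^{k-1}/10\},$$
$$H_k'=\{O_{\nu_1},\dots,O_{\nu_m}\in\Delta_k\}.$$
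The gaps between the $\nu_j$ are independent and geometric with mean $e^{k-1}$, so $P(H_k)\ge1/2$ if $m_0$ is large. Let $\mathcal G_k$ be the $\sigma$-field obtained by following the whole infinite sample up to time $k$. Then $H_k\in\mathcal G_{k-1}$, $H_k'\in\mathcal G_k$ and
$$P(H_k'\mid\mathcal G_{k-1})\ge(4e)^{-m}\ge e^{-3m}.$$

Suppose $H_k\cap H_k'$ occurs and $\nu_m<n\le\nu_{m+1}$. Fix the first $n-1$ observations. Exactly $m$ of them lie beyond $k-1$, and these are all in $\Delta_k$. Regard $\Theta_n$ as a function of the next observation $o=(t,\delta)$. For $o\in\Delta_k$ it has a constant value $\Theta^*$. For almost every $o\in V_{k,m}$ it equals $\Theta^*+W_n(t)g(o)$. In the latter case the $m$ censored observations contribute the factor $m+1$ to $W_n(t)$. So (3.1) and (3.5) give
$$W_n(t)\|g(o)\|\ge m\,W_{n-1}(k-1)\Psi_{k-1}(o)\ge\frac m{2e}\Psi_k(o).$$
Since $m\le k$, we have $a(n)\le Cm^{1/2}\alpha_k$. The right side therefore exceeds $2\varepsilon a(n)$ if $C_1$ is large.

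Consequently the increment $\|\Theta_n-\Theta_{n-1}\|$ exceeds $\varepsilon a(n)$ either throughout $\Delta_k$ or almost everywhere on $V_{k,m}$. In both cases $q_n\ge P(V_{k,m})/(4e)$. A given $n$ arises from at most one $k$, because $\max_{i<n}T_i\in(k-1,k]$. Thus
$$\sum_ke^kP(V_{k,m_k})1_{H_k}1_{H_k'}\le C\sum_nq_n<\infty\quad\text{almost surely.}$$
Lévy's lemma for the filtration $(\mathcal G_k)$, followed by (3.12), proves Claim 1.

Next define the finite numbers
$$\theta_k=\inf\{x\ge0:P(\|g\|>x)\le2e^{-k}\},\qquad\vartheta_k=\max\Big\{\varepsilon\alpha_k,\ \max_{1\le i\le k}e^{(k-i)/2}\theta_i\Big\}.$$

CLAIM 2. There is a universal constant $C_2$ such that $\sum_ke^kP(\Psi_k>C_2\vartheta_k)<\infty$.

For large $k$, take $N=e^k/200$ and $u=k-j_1$, where the universal integer $j_1$ is so large that $P(\Omega(N,u))\ge0.9$. Splitting $\|g\|$ at the levels $\theta_l$ gives
$$\int_{[0,k]}(\|g\|\wedge\theta_k)\,d\mu\le C\sum_{i=1}^ke^i\sum_{l=i}^ke^{-l}\theta_l\le C\vartheta_k .$$
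With probability at least $0.97$, all of the first $2N$ observations satisfy $T_i\le k$ and $\|g(O_i)\|\le\theta_k$. By Markov's inequality there is therefore an event $H_k\subset\Omega(N,u)$, of probability at least $1/2$, on which
$$N^{-1}\sum_{i\le2N}e^{T_i}\|g(O_i)\|\le C\vartheta_k .$$

Suppose $H_k$ occurs and $N+1\le n\le2N$. Since $Ne^{-u}$ is a universal constant, Lemma 2 and (3.2) show that $W_{n-1}(T_i)\le C$ and $R_{n-1}(T_i)+1\ge cNe^{-T_i}$ for all $i<n$. Add an uncensored observation $o$ to the first $n-1$. By (3.1), the old summands change in total by at most
$$\sum_{i<n}\frac{W_{n-1}(T_i)\|g(O_i)\|}{R_{n-1}(T_i)+1}\le C\vartheta_k .$$
By (3.1) and (3.2), the new summand has norm at least $\Psi_u(o)/4\ge c\Psi_k(o)$. Also $\varepsilon a(n)\le\vartheta_k$. So $q_n\ge P(\Psi_k>C_2\vartheta_k)$ if $C_2$ is large. The ranges of $n$ for different $k$ are disjoint, and Claim 2 follows from (3.12).

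CLAIM 3. For all large $k$, $\vartheta_k\le C\varepsilon\alpha_k$.

Choose a universal integer $j\ge1$ with $C_2e^{j/4}\le e^{j/2}$. Apply Claim 2, and Claim 1 with $m_k=m_0$. For large $k$, outside a set of probability $e^{-k}$, we have for every $k-j\le i\le k$
$$\Psi_i\le C_2\vartheta_i,\qquad\text{and}\qquad\Psi_i\le C_1\varepsilon\alpha_i\ \text{ on }V_i .$$
Take a point outside this set with $t\le k$, so that $\|g\|=\Psi_k$. If it lies in some $V_i$ with $k-j<i\le k$, then (3.5) gives $\|g\|\le e^j\Psi_i\le C\varepsilon\alpha_k$. Otherwise (3.5) gives
$$\|g\|\le e^{j/4}\Psi_{k-j}\le e^{j/2}\vartheta_{k-j}\le e^{1/2}\vartheta_{k-1}.$$
Hence $\theta_k$, and so also $\vartheta_k$, is at most $\max\{C\varepsilon\alpha_k,\ e^{1/2}\vartheta_{k-1}\}$ for large $k$. Since $\alpha_ke^{-k/2}$ increases to infinity, Claim 3 follows by induction.

To finish, let $\lambda=K\varepsilon^2$, where $K\ge6C_1^2$ is a large universal constant. Put $L_k=\lambda\alpha_k^2/\Psi_k^2$, so that $\rho_k=e^kEe^{-L_k}$. We split this expectation into three parts.

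The part where $L_k\le5$ is summable in $k$, by Claims 2 and 3.

A point of $V_k$ with $L_k\le k$ belongs to $V_{k,m}$ for $m=\max(m_0,\lceil L_k/5\rceil)$, and there $e^{-L_k}\le Ce^{-5m}$. So the part on $V_k$ is at most
$$e^{1-k}+C\max_{m_0\le m\le k}e^{-3m}e^kP(V_{k,m}),$$
which is summable by Claim 1.

Outside $V_k$, (3.5) gives $L_k\ge e^{1/2}L_{k-1}$. If also $L_k>5$, this implies $e^ke^{-L_k}\le\frac12e^{k-1}e^{-L_{k-1}}$.

Thus $\rho_k$ is at most $\rho_{k-1}/2$ plus a summable sequence, and $\sum\rho_k<\infty$. □

PROOF OF THEOREM 2.1: For the upper bound, suppose that $\sigma$ and $\beta$ are finite and $\sum\rho_k<\infty$. Take $A=A_0$. By (3.9), $\limsup d_k/a(N_k)\le C(\beta+\lambda^{1/2})$. By (3.8) and Lemma 1 with $x=\ell_k$, almost surely for large $k$,
$$\max_{n\le N_{k+1}}\Big\|\int\kappa_k\,dM_n\Big\|\le C\big(d_k+\sigma(N_k\ell_k)^{1/2}+s_k\big).$$
Since $\ell_k\le2\,\mathrm{LL}N_k$, Proposition 1 gives $\Lambda\le C(\sigma+\beta+\lambda^{1/2})$. Now take the infimum over $\lambda$.

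For the lower bound, suppose $\Lambda<\varepsilon<\infty$. Since $\|\Theta_n\|$ is finite, so is $\|\int g\,dP\|$. Hence $\limsup\|\Theta_n-\Theta_{n-1}\|/a(n)<2\varepsilon$. By Theorem 2.2, $\lambda_0\le C\varepsilon^2$, and $\sum\rho_k<\infty$ for some $\lambda\le C\varepsilon^2$.

Next we bound $\beta$. Let $\Sigma_k=\|\int\kappa_k\,dM_{\lfloor N_{k+1}\rfloor}\|$. By Proposition 1, with probability tending to one,
$$\Sigma_k\le CA^{-1/2}d_k+C_A\varepsilon a(N_k).$$
The Hoffmann-Jørgensen moment inequality [14, Theorem 6.20] gives $(E\Sigma_k^2)^{1/2}\le C(d_k+b_k)$. Taking expectations, and using the Cauchy–Schwarz inequality on the exceptional event, we find
$$d_k\le CA^{-1/2}d_k+C_A\varepsilon a(N_k)+o(d_k+b_k).$$
Fix a universal $A$ with $CA^{-1/2}\le1/2$. Then $d_k\le C\varepsilon a(N_k)$ for large $k$. Since $E\|\int\kappa_k\,dM_n\|$ increases with $n$, (3.9) gives $\beta\le C\varepsilon$. Proposition 1 now also gives
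$$(3.13)\qquad\limsup_n\Big\|\int\kappa_k\,dM_n\Big\|\Big/a(n)\le C\varepsilon\quad\text{almost surely},$$
where $k$ is determined by $N_k\le n<N_{k+1}$.

It remains to bound $\sigma$. Fix $f$ and $K$, and let $D_K=\{t\le K,\ \|g\|\le K\}$. Form a second sample $O_i'$ by replacing each observation in $D_K$ with an independent draw from $P(\cdot\mid D_K)$. It has the same law as the first, so it also satisfies (3.13). For large $k$ the sets $D_K$ and $E_k$ are disjoint, and so
$$\int\kappa_k\,d(M_n-M_n')=\sum_{i\le n}(\xi_i-\xi_i')+\int_{E_k\cap[0,K]}\kappa\,(R_n-R_n')\,d\mu .$$
The last term is $o(a(n))$ almost surely. Indeed $\sup_t|R_n-R_n'|=O(a(n))$ by the Chung–Smirnov law, and $\mu(E_k\cap[0,K])\to0$. The variables $\xi_i(f)-\xi_i'(f)$ are independent, identically distributed, symmetric and bounded. The Hartman–Wintner law therefore gives
$$P(D_K)\operatorname{Var}(\xi(f)\mid D_K)\le C\varepsilon^2.$$
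Letting $K\to\infty$, we obtain $\sigma(f)\le C\varepsilon$. □

PROOF OF THEOREM 2.3: Apply Proposition 1 to the class $\{f\}$, with $A=A_0$ and any $\lambda>0$. Here $d_k\le\sigma(f)N_{k+1}^{1/2}=o(a(N_k))$. With $D_K$ as above, let $\kappa'=\kappa1_{D_K^c}$. For large $k$ we have $\kappa-\kappa_k=\kappa'-\kappa'1_{E_k^c}$. Apply the Hartman–Wintner law to $\int\kappa'\,dM_n$, and Lemma 1 with $x=\ell_k$ to $\kappa'1_{E_k^c}$. This gives, almost surely,
$$\limsup_n\Big|S_n(f)-\sum_{i\le n}\xi_i(f)\Big|\Big/a(n)\le C\lambda^{1/2}+C\Big(\int_{D_K^c}\kappa^2dP\Big)^{1/2}.$$
Let $K\to\infty$ and then $\lambda\to0$. □

## 4. THE SEQUENTIAL KAPLAN–MEIER INTEGRAL PROCESS

We now follow the process as the sample grows. With $S_0=0$, put
$$U_n(s,f)=\frac{S_{\lfloor ns\rfloor}(f)}{(2n\,\mathrm{LL}n)^{1/2}}\qquad\text{for }(s,f)\in[0,1]\times\mathcal F .$$

DEFINITION 2: *Strassen's law* holds if $\sigma<\infty$ and, almost surely, $\{U_n\}$ is relatively compact in $B([0,1]\times\mathcal F)$ with set of limit points
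$$\mathcal K=\Big\{(s,f)\mapsto\int_0^sE[\xi(f)\eta_r]\,dr\ :\ \int_0^1E\eta_r^2\,dr\le1\Big\}.$$
In that case $\Lambda=\sqrt2\,\sigma$.

THEOREM 4.1. *Strassen's law holds if and only if $\{\xi(f):f\in\mathcal F\}$ is totally bounded in $L^2$, $\beta=0$, and (2.2) converges for every $\lambda>0$.*

PROOF OF THEOREM 4.1: For $\varepsilon>0$ let $\mathcal F_\varepsilon=\{f-f':f,f'\in\mathcal F,\ \sigma(f-f')\le\varepsilon\}$.

Assume the three conditions. The class $\mathcal F_\varepsilon$ has envelope at most $2\Phi$, so it too has $\beta=\lambda_0=0$. By Theorem 2.1,
$$(4.1)\qquad\limsup_n\ \sup_{s\le1}\ \sup_{h\in\mathcal F_\varepsilon}|U_n(s,h)|\le C\varepsilon\quad\text{almost surely.}$$
Each member of $\mathcal K$ varies by at most $\varepsilon$ over the same pairs $f,f'$. On a finite $\varepsilon$-net of $\mathcal F$, Strassen's law follows from Theorem 2.3 and the finite dimensional theorem for independent summands [17, 4]. Letting $\varepsilon\to0$ along a sequence proves the law on $\mathcal F$.

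Conversely, assume Strassen's law. Then $\mathcal K$ is compact. Since $\sigma(f-f')=\sup_{x\in\mathcal K}|x(1,f)-x(1,f')|$, total boundedness follows. Each $x\in\mathcal K$ satisfies $\|x(1,\cdot)-x(s,\cdot)\|\le\sigma(1-s)^{1/2}$. Hence $\|\Theta_n-\Theta_{n-1}\|=o(a(n))$, and $\lambda_0=0$ by Theorem 2.2. Finally, $\mathcal F_\varepsilon$ has $\Lambda\le\sqrt2\,\varepsilon$, so by Theorem 2.1 it has $\beta\le C\varepsilon$. A finite net has $\beta=0$. Therefore $\beta=0$ for $\mathcal F$. □

The first application is the Hartman–Wintner–Strassen theorem under censoring.

COROLLARY 1. *Let $\mathcal F=\{f\}$. The bounded law holds if and only if $\sigma(f)<\infty$ and $\lambda_0<\infty$. Strassen's law holds if and only if $\sigma(f)<\infty$ and $\lambda_0=0$. In particular, if $\int f^2/\overline G\,d\widetilde F<\infty$, then*
$$\limsup_{n\to\infty}\pm\Big(\frac n{2\log\log n}\Big)^{1/2}\int f\,d(\widehat F_n-\widetilde F)=\sigma(f)\quad\text{almost surely.}$$

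PROOF: A single centred variable with finite variance has $\beta=0$. For the last statement use (2.3) and the identity of Efron and Johnstone [5], which gives
$$\int\kappa^2dP\le\int(g-\bar g)^2dP=\operatorname{Var}g\le\int f^2/\overline G\,d\widetilde F.\qquad\square$$

The second is a strong invariance principle of the kind proved for complete data by Dudley and Philipp [4].

COROLLARY 2. *Suppose $\{\xi(f):f\in\mathcal F\}$ is a Donsker class. The following are equivalent:*

(i) *(2.2) converges for every $\lambda>0$;*

(ii) *Strassen's law holds;*

(iii) *on an enlarged probability space there are independent, tight, centred Gaussian processes $\zeta_i$, with the covariance of $\xi$, such that $\|S_n-\sum_{i\le n}\zeta_i\|=o(a(n))$ almost surely.*

PROOF: Under (i) the $\xi(f)$ are centred. A centred Donsker class is totally bounded in $L^2$ and satisfies $E\|\sum_{i\le n}\xi_i\|=O(n^{1/2})$; see [20, Section 2.3]. So (i) and (ii) are equivalent by Theorem 4.1. Sums of tight Gaussian processes obey Strassen's law [12], so (iii) implies (ii).

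Assume (i), and enumerate $\mathcal F=\{f_j\}$. The vector $(2^{-j}\xi(f_j))_j$ has a finite second moment in the Hilbert space $\ell^2$. By [4], its partial sums can be approximated by Gaussian sums with almost sure error $o(a(n))$. Together with Theorem 2.3, this gives (iii) for each fixed $f$. Uniformity follows from (4.1) and the Gaussian law of the iterated logarithm on $\mathcal F_\varepsilon$. □

The third gives a valid form of the law announced in [2]. The brackets must be measured with the censoring weight, and then no further moment condition is needed.

COROLLARY 3. *Let $d\nu=d\widetilde F/\overline G$, and suppose that $\mathcal F\subset L^2(\nu)$ and $\int_0^1[\ln N_{[\,]}(\varepsilon,\mathcal F,L^2(\nu))]^{1/2}d\varepsilon<\infty$. Then the three statements of Corollary 2 hold for $\mathcal F$, and also for $\{f1_{(-\infty,x]}:f\in\mathcal F,\ x\in\mathbf Q\}$.*

PROOF: The envelope belongs to $L^2(\nu)$, so $\lambda_0=0$ by (2.3). We have
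$$\xi=g(O)-\int g\,dP+(1-\delta)\bar g(T)-\int_{[0,T]\times\{0\}}\bar g\,d\mu .$$
By Hardy's inequalities, each of the four terms is, up to sign, a positive bounded operator from $L^2(\nu)$ to $L^2(P)$. Brackets for $f$ thus give brackets for $\xi(f)$, as in [2, Lemma 2]. Ossiander's theorem [15] shows that $\{\xi(f)\}$ is Donsker.

For the second class, divide the line into $O(\varepsilon^{-2})$ points and open intervals, with $\int\Phi^2d\nu\le\varepsilon^2$ on each interval. This yields brackets of size $C\varepsilon$, and multiplies their number by $O(\varepsilon^{-2})$. □

We close with three examples, in all of which $F=G$ is the standard exponential distribution. Then $\Phi_n=\delta\Phi(Z)\min(e^Z,n^{1/2})$, and $ne^{-2Z}$ is uniform on $(0,n)$. If $\Phi\equiv b>0$, the $n$th term of (2.2) is of order $n^{-1}(\log n)^{-\lambda/b^2}$, so $\lambda_0=b^2$. It follows that $\lambda_0=0$ whenever $\Phi$ is bounded and tends to zero.

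Let $f_k$ vanish outside $(k,k+1]$, with $|f_k|=h_k$ on that interval and $\int f_k\,dF=0$. Then $\xi(f_k)$ vanishes unless $Z>k$, and $|\xi(f_k)|\le Ch_ke^k$. Since $\int(f_k-m_{f_k})^2dF=\int f_k^2\,dF$ by [5], the variance $\sigma^2(f_k)$ lies between $ch_k^2$ and $Ch_k^2$.

REMARK 1. Take $h_k=k$ and $\mathcal F=\{f_k:k\ge1\}$. The bracketing numbers in $L^2(F)$ are $O(\log(1/\varepsilon))$. Each $f_k$ is bounded with compact support, so it satisfies Stute's conditions. Thus the hypotheses of [2, Theorem 2.1] hold. But $\sigma=\infty$, so there is no bounded Gaussian limit, and $\Lambda=\infty$. The gap in [2] lies in its Lemma 1: conditions on the individual functions do not pass to the envelope.

REMARK 2. Take $h_k=k^{-1/2}$. Then $\lambda_0=0$ and $\sigma(f_k)\to0$. Using fourth moments when $e^{2k}\le n$ and first moments otherwise,
$$E\Big\|\sum_{i\le n}\xi_i\Big\|\le\Big(\sum_kCn^2k^{-2}\Big)^{1/4}+Cn\sum_{e^{2k}>n}e^{-k}=O(n^{1/2}).$$
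So the Kaplan–Meier process obeys Strassen's law.

On the other hand, the bounds on $\xi(f_k)$ give $P(\|\xi\|>ce^kk^{-1/2})\ge ce^{-2k}$. Since $\sum(k\log k)^{-1}=\infty$, condition (1.1) fails. Hence $\limsup\|\sum_{i\le n}\xi_i\|/a(n)=\infty$ almost surely. The remainder in Stute's representation is therefore almost surely unbounded on the scale at which the process itself is relatively compact.

REMARK 3. Take $\mathcal F=\{1\}$. Then $\xi=0$, so $\sigma=\beta=0$, while $\lambda_0=1$. Hence $0<\Lambda<\infty$. For this single bounded function the bounded law holds and Strassen's law fails, which cannot happen for a single function with complete data.

## References

[1] M.G. Akritas, 'The central limit theorem under censoring', *Bernoulli* **6** (2000), 1109–1120.

[2] J. Bae and S. Kim, 'The uniform central limit theorem for the Kaplan–Meier integral process', *Bull. Austral. Math. Soc.* **67** (2003), 467–480.

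[3] K. Chen and S.-H. Lo, 'On the rate of uniform convergence of the product-limit estimator: strong and weak laws', *Ann. Statist.* **25** (1997), 1050–1087.

[4] R.M. Dudley and W. Philipp, 'Invariance principles for sums of Banach space valued random elements and empirical processes', *Z. Wahrsch. Verw. Gebiete* **62** (1983), 509–552.

[5] B. Efron and I.M. Johnstone, 'Fisher's information in terms of the hazard rate', *Ann. Statist.* **18** (1990), 38–62.

[6] U. Einmahl and D. Li, 'Characterization of LIL behavior in Banach space', *Trans. Amer. Math. Soc.* **360** (2008), 6677–6693.

[7] A. Földes and L. Rejtő, 'A LIL type result for the product limit estimator', *Z. Wahrsch. Verw. Gebiete* **56** (1981), 75–86.

[8] R.D. Gill, 'Large sample behaviour of the product-limit estimator on the whole line', *Ann. Statist.* **11** (1983), 49–58.

[9] E. Giné and A. Guillou, 'Laws of the iterated logarithm for censored data', *Ann. Probab.* **27** (1999), 2042–2067.

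[10] E. Giné, R. Latała and J. Zinn, 'Exponential and moment inequalities for U-statistics', in *High dimensional probability II* (Birkhäuser, Boston, 2000), pp. 13–38.

[11] M.G. Gu and T.L. Lai, 'Functional laws of the iterated logarithm for the product-limit estimator of a distribution function under random censorship or truncation', *Ann. Probab.* **18** (1990), 160–189.

[12] J. Kuelbs and R. LePage, 'The law of the iterated logarithm for Brownian motion in a Banach space', *Trans. Amer. Math. Soc.* **185** (1973), 253–264.

[13] M. Ledoux and M. Talagrand, 'Characterization of the law of the iterated logarithm in Banach spaces', *Ann. Probab.* **16** (1988), 1242–1264.

[14] M. Ledoux and M. Talagrand, *Probability in Banach spaces* (Springer-Verlag, Berlin, 1991).

[15] M. Ossiander, 'A central limit theorem under metric entropy with $L_2$ bracketing', *Ann. Probab.* **15** (1987), 897–919.

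[16] C. Sánchez Sellero, W. González Manteiga and I. Van Keilegom, 'Uniform representation of product-limit integrals with applications', *Scand. J. Statist.* **32** (2005), 563–581.

[17] V. Strassen, 'An invariance principle for the law of the iterated logarithm', *Z. Wahrsch. Verw. Gebiete* **3** (1964), 211–226.

[18] W. Stute, 'The central limit theorem under random censorship', *Ann. Statist.* **23** (1995), 422–439.

[19] W. Stute and J.-L. Wang, 'The strong law under random censorship', *Ann. Statist.* **21** (1993), 1591–1607.

[20] A.W. van der Vaart and J.A. Wellner, *Weak convergence and empirical processes* (Springer-Verlag, New York, 1996).
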